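\documentclass[12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RA}{\ensuremath{\mathtt{RA}}}
\newcommand{\SRA}{\ensuremath{\mathtt{SRA}}}
\newcommand{\WRA}{\ensuremath{\mathtt{WRA}}}
\newcommand{\SeqC}{\ensuremath{\mathtt{SC}}}
\newcommand{\CM}{\ensuremath{\mathtt{CM}}}
\newcommand{\Cons}[1]{\mbox{#1-\texttt{Cons}}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\po}{\mathrel{\mathtt{po}}}
\newcommand{\poq}{\mathrel{\mathtt{po}^{?}}}
\newcommand{\rf}{\mathrel{\mathtt{rf}}}
\newcommand{\hb}{\mathrel{\mathtt{hb}}}
\newcommand{\pco}[1]{\mathrel{\mathtt{pco}_{#1}}}
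\newcommand{\Wr}{\mathsf{W}}
\newcommand{\Rd}{\mathsf{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Vars}{\mathcal{V}}
\newcommand{\Regs}{\mathtt{Regs}}
\newcommand{\qinit}{q_{\mathtt{init}}}
\newcommand{\thr}{\mathrm{thr}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the complexity bounds for release-acquire
verification over register machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A register machine models a shared memory that stores and copies values
without ever testing them. Abdulla, Anastasiadi, Atig, Exibard and Grahn
studied the problem of deciding whether all runs of such a machine are
consistent. They showed that it is \PSPACE-complete for the Release-Acquire
semantics (\RA) and its strong variant (\SRA), and that for the weak variant
(\WRA) it is solvable in time $\bigO(n^5)$, where $n$ is the number of
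transitions. We give a short, self-contained proof of this theorem. Both upper
bounds come from one lemma, which describes reads-from and happens-before by
the moves of a token among threads and registers. Verifying \WRA{} becomes a
graph search with two tokens. It takes time $\bigO(n^4)$, and $\bigO(n^3)$
after a small refinement. The lower bound uses a three-line machine in which
each thread writes once and reads once.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A consistency model says which values the reads of a concurrent program may
return. Under the Release-Acquire semantics (\RA), a thread that reads a value
also learns everything that its writer knew, and the threads must agree on the
order of the writes to each variable. The strong variant \SRA{} asks for one
order on all writes. The weak variant \WRA{} only forbids reading a value that
is known to have been overwritten. These models describe a fragment of C11 as
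well as common forms of causal consistency~\cite{LGV16,LB22}.

One can \emph{test} a single run against such a model, or \emph{verify} an
implementation, which means checking all of its runs. Abdulla, Anastasiadi,
Atig, Exibard and Grahn~\cite{AAAEG} studied the complexity of verification
for implementations given as register machines. The purpose of this paper is
to give a simpler proof of their main theorem.

\medskip\noindent\textbf{Related Work.}
For sequential consistency (\SeqC), testing is
$\mathsf{NP}$-complete~\cite{GK97} and verification of general finite-state
implementations is undecidable~\cite{AMP00}. For the complexity of testing in
the \RA{} family, see~\cite{Tunc23,GKSS26}. Positive results on verification
often rely on data independence~\cite{Wolper86}. Under this assumption,
Qadeer~\cite{Qadeer03} verifies \SeqC{}, for writes ordered by their time of
occurrence, by looking for cycles that use each processor at most once.
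Bouajjani et al.~\cite{BEGH17} characterize violations of causal consistency
by a few bad patterns, and detect those corresponding to \WRA{} with an
observer automaton.

The proof in~\cite{AAAEG} is the only earlier proof of the full theorem that
we know of. It decides \WRA{} by three saturation procedures, with twenty-four
inference rules in total, which are justified by a series of inductions and
case analyses. A separate argument, based on short cycles, places \RA{} and
\SRA{} in \PSPACE. Hardness comes from DFA intersection: the machine guesses
the current state of each automaton, advances a value, and erases the other
registers, and a ring of threads with two writes each tests acceptance.

\medskip\noindent\textbf{Contribution.}
We prove all parts of the theorem. The only outside results we use are the
theorems of Savitch~\cite{Savitch70} and Kozen~\cite{Kozen77}. The proof is
shorter for two reasons.
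\begin{itemize}
\item We give each operation a one-line rule for moving a token among threads
and registers. Happens-before is then the motion of a token, and reads-from is
the motion of a token that stays in the registers (Lemma~\ref{lem:trails}).
One product graph per variable replaces all three rule systems and improves
the time bound (Section~\ref{sec:wra}). The same lemma proves the \PSPACE{}
algorithm correct (Section~\ref{sec:upper}).
\item In the lower bound we run the automata backwards, so that no state is
guessed and nothing is erased. Each thread writes once, and then reads its
neighbour's value or its own, according to whether its automaton accepts. The
resulting execution graphs can be described completely in a few lines
(Section~\ref{sec:lower}).
\end{itemize}

Several ingredients are borrowed. The nodes of our product graph carry the
same information as the ``fragile'' and ``exposed'' tuples of~\cite{AAAEG},
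and the patterns they detect go back to~\cite{BEGH17}. Viewing causality as
motion through a space-time diagram is due to Lamport~\cite{Lamport78}, and
following one fact at a time through a product graph is a standard method of
dataflow analysis~\cite{RHS95}. The shortening of cycles is
from~\cite{Qadeer03,AAAEG}. The choice of DFA intersection and the ring of
threads are from~\cite{AAAEG}. Backward simulation with one register per
automaton state was used for other problems by Alur and
Raghothaman~\cite{AR13}; Danicic et al.~\cite{DHL10} use a similar encoding.

\section{Preliminaries}\label{sec:prelim}

For a relation $R$, we write $R^+$ for its transitive closure and $R^?$ for
its reflexive closure.

\subsection{Register Machines}

Let $\Theta$, $\Vars$ and $\Regs$ be disjoint finite sets of threads,
variables and registers.

\begin{definition}
A \emph{register machine} $\M=\langle Q,\qinit,\Delta\rangle$ consists of a
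finite set of states, an initial state, and a finite set of transitions
$\langle q,o,q'\rangle$. Each operation $o$ is a \emph{write}
$(\Wr,\theta,x,a)$, a \emph{read} $(\Rd,\theta,x,a)$, or a \emph{copy} $a:=b$,
where $\theta\in\Theta$, $x\in\Vars$ and $a,b\in\Regs$.
\end{definition}

The \emph{size} of $\M$ is $n=|\Delta|$. We delete unreachable states and
unused names. Every state is then reachable, and each of $Q$, $\Theta$,
$\Vars$, $\Regs$ has $\bigO(n)$ elements. Running times refer to a
random-access machine.

\subsection{Operational Semantics}

Registers hold values from an infinite domain, and initially hold $0$. In a
write $(\Wr,\theta,x,a)$, thread $\theta$ supplies an arbitrary value for $x$,
which is stored in $a$. A read $(\Rd,\theta,x,a)$ returns the content of $a$
to $\theta$ as the value of $x$. A copy $a:=b$ replaces the content of $a$ by
that of $b$.

A \emph{run} is a finite path of $\M$ from $\qinit$, with a value for each
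write. We number its steps $1,2,\dots$ and write $o_t$ for the operation of
step $t$. \emph{Time} $t$ is the moment after step $t$, and time $0$ is the
start. At any time, the content of a register has an \emph{origin}: it was
passed on, by zero or more copies, either from one particular write or from
the initial content of a register.

\subsection{Execution Graphs}

The \emph{events} of a run are its write and read steps, which we identify
with their numbers. Its execution graph has the following relations.
\begin{itemize}
\item \emph{Program order}: $e\po e'$ if $e<e'$ and both have the same thread.
\item \emph{Reads-from}: $w\rf r$ if the write $w$ is the origin of the
content returned by the read $r$.
\item \emph{Happens-before}: ${\hb}=({\po}\cup{\rf})^+$. Note that $e\hb e'$
implies $e<e'$.
\item \emph{Partial coherence}: $u\pco{x}v$ if $u$ and $v$ are distinct writes
on $x$, and some read $r$ satisfies $u\hb r$ and $v\rf r$.
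\end{itemize}
A read is \emph{invalid} if it returns an initial content (a \emph{ghost}
read) or reads from a write on another variable (a \emph{mismatched} read).
A read $r$ on $x$ is \emph{exposed} if there are writes $w,w'$ on $x$ with
$w\rf r$ and $w\hb w'\hb r$.

\subsection{Consistency Models}

\begin{definition}\label{def:models}
A run with an invalid read violates all three models. Any other run satisfies
\begin{itemize}
\item \WRA{} if it has no exposed read;
\item \RA{} if ${\po}\cup{\rf}\cup{\pco{x}}$ is acyclic for every $x\in\Vars$;
\item \SRA{} if ${\po}\cup{\rf}\cup\bigcup_{x\in\Vars}{\pco{x}}$ is acyclic.
\end{itemize}
For a model \CM, we write $\M\models\CM$ if every run of $\M$ satisfies \CM.
The problem \Cons{\CM} is to decide, given $\M$, whether $\M\models\CM$.
\end{definition}

Clearly \SRA{} implies \RA. Also \RA{} implies \WRA, because an exposed read
gives a cycle $w\hb w'\pco{x}w$.

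\begin{remark}
These are the problems of~\cite{AAAEG}, with three changes of presentation.

First, \cite{AAAEG} matches each read with some earlier write of the same
variable and value. If a run is consistent in our sense, then $\rf$ is a
consistent matching. If it is not, repeat its path with distinct nonzero
values. Then either some read has no match, or $\rf$ is the only matching and
is inconsistent. So the same machines are consistent.

Second, \WRA{} is phrased there as the acyclicity, for each write $w'$, of the
following relation: $u$ is related to $v$ if $u$ is a write on the variable of
$w'$, and $u\hb w'\hb r$ and $v\rf r$ for some $r$. An exposed read gives a
loop. Conversely, the edges leaving and entering a write $v$ on a cycle give
$v\hb w'\hb r$ and $v\rf r$, so $r$ is exposed.

Third, \cite{AAAEG} includes dummy initial writes. Since it also rejects ghost
reads, these lie on no cycle, and we omit them. Remark~\ref{rem:init} treats
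the convention in which they may be read.
\end{remark}

\section{Algorithmic results for \WRA}\label{sec:wra}

The following is Theorem~3.1 of~\cite{AAAEG}, with $\bigO(n^4)$ in place of
$\bigO(n^5)$.

\begin{theorem}\label{thm:main}
For register machines of size $n$:
\begin{itemize}
\item \Cons{\RA} and \Cons{\SRA} are \PSPACE-complete;
\item \Cons{\WRA} is decidable in time $\bigO(n^4)$.
\end{itemize}
\end{theorem}

We prove the second item here and the first in Section~\ref{sec:bounds}.

\subsection{Algorithmic method: following a token}

A \emph{place} is a thread or a register. Each operation $o$ allows a token on
a place to make the following \emph{moves} $\to_o$:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
o=(\Wr,\theta,x,a): & \theta\to_o a, & p\to_o p\ \text{ for every place } p\neq a;\\[2pt]
o=(\Rd,\theta,x,a): & a\to_o\theta,  & p\to_o p\ \text{ for every place } p;\\[2pt]
o=(a:=b):           & b\to_o a,      & p\to_o p\ \text{ for every place } p\neq a.
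\end{array}
\]
Thus the token may travel with the value being transferred, and it may stay
where it is unless its place is overwritten.

Fix a run. A \emph{trail} from $(p_s,s)$ to $(p_t,t)$, where $s\le t$ are
times, is a sequence of places $p_s,\dots,p_t$ with $p_{i-1}\to_{o_i}p_i$ for
$s<i\le t$. It is a \emph{data trail} if all its places are registers. An
event $e$ with thread $\theta$ and register $a$ provides one move between a
thread and a register. We name its two ends:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\thr(e)=(\theta,e-1), & \reg(e)=(a,e)      & \text{if $e$ is a write;}\\[2pt]
\reg(e)=(a,e-1),      & \thr(e)=(\theta,e) & \text{if $e$ is a read.}
\end{array}
\]

\begin{lemma}\label{lem:trails}
Let $w$ be a write, $r$ a read, and $e<e'$ two events of a run.
\begin{enumerate}
\item[(a)] $w\rf r$ iff a data trail leads from $\reg(w)$ to $\reg(r)$. The
read $r$ is a ghost read iff a data trail leads from time $0$ to $\reg(r)$.
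\item[(b)] $e\hb e'$ iff a trail leads from $\thr(e)$ to $\thr(e')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For registers $a$ and $b$, the move $b\to_o a$ says that the content of
$a$ after $o$ is inherited from $b$. Every register has exactly one such
predecessor, except the target of a write, which has none. So there is a
unique maximal data trail ending at $\reg(r)$, and it starts at the origin of
the content returned by $r$.

(b) A token can always stay on a thread, so each $\po$ edge gives a trail
between the thread ends of its events. By (a), each edge $w\rf r$ gives a
trail $\thr(w),\reg(w),\dots,\reg(r),\thr(r)$. Concatenating such trails
proves one direction.

Conversely, take a trail from $\thr(e)$ to $\thr(e')$. It can leave a thread
only through a write of that thread, and enter a thread only through a read of
that thread. If it visits no register, then $e\po e'$. Otherwise its maximal
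stretches in the registers lead from $\reg(w_i)$ to $\reg(r_i)$, for some
writes $w_i$ and reads $r_i$, $i=1,\dots,k$. Outside these stretches the token
does not change place. By (a),
\[
e\poq w_1\rf r_1\po w_2\rf\cdots\po w_k\rf r_k\poq e'.\qedhere
\]
\end{proof}

\subsection{Ghost, Mismatched and Exposed Reads}

An exposed read is witnessed by two tokens, one for $w\rf r$ and one for
$w\hb w'\hb r$, and by a flag recording that the second token has passed $w'$.
An invalid read needs only the first token, so for it we start with the flag
raised.

For each variable $x$, define a graph $H_x$. Its nodes are the tuples
$(q,a,p,f)$ of a state, a register, a place and a flag $f\in\{0,1\}$. For
every transition $\langle q,o,q'\rangle$ it has all the edges
\[
(q,a,p,f)\longrightarrow(q',a',p',f')
\qquad\text{with } a\to_o a' \text{ and } p\to_o p',
\]
where $f'=1$ if $o$ is a write on $x$ by the thread $p$, and $f'=f$ otherwise.
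The \emph{start nodes} are those of types (S1) and (S2) below, and the
\emph{end nodes} are those of type (E).
\begin{enumerate}
\item[(S1)] $(q,a,a,1)$, where $q=\qinit$, or a transition labelled
$(\Wr,\theta,y,a)$ with $y\neq x$ enters $q$.
\item[(S2)] $(q,a,p,0)$, where a transition labelled $(\Wr,\theta,x,a)$ enters
$q$ and $p\in\{\theta,a\}$.
\item[(E)] $(q,a,p,1)$, where a transition labelled $(\Rd,\theta,x,a)$ leaves
$q$ and $p\in\{\theta,a\}$.
\end{enumerate}

\begin{proposition}\label{prop:wra}
Some run of $\M$ has an invalid or exposed read on $x$ iff an end node of
$H_x$ is reachable, in zero or more steps, from a start node.
\end{proposition}

\begin{example}
Consider the following run, which is also used as an example in~\cite{AAAEG}:
\[
(\Wr,\theta,x,a)\;(\Wr,\theta,x,b)\;(\Wr,\theta,y,c)\;
(\Rd,\phi,y,c)\;(\Rd,\phi,x,a).
\]
At times $1,2,3,4$, the first token stays on $a$ and the second is on
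$\theta,\theta,c,\phi$. Step~2 raises the flag. This is a path of $H_x$ from
(S2) to (E), and the last read is exposed.
\end{example}

\begin{proof}[Proof of Proposition~\ref{prop:wra}]
By Lemma~\ref{lem:trails}, a read $r$ on $x$ is
\begin{enumerate}
\item[(1)] invalid iff a data trail leads to $\reg(r)$ from time $0$, or from
$\reg(w)$ for a write $w$ on another variable;
\item[(2)] exposed iff, for some writes $w,w'$ on $x$ with $w<w'<r$, a data
trail leads from $\reg(w)$ to $\reg(r)$ and a trail leads from $\thr(w)$
through $\thr(w')$ to $\thr(r)$.
\end{enumerate}
A path of $H_x$ describes a path of $\M$ together with a data trail and a
trail along it. The flag is raised at those steps $w'$ that are writes on $x$
and for which the second trail contains $\thr(w')$.

($\Rightarrow$) In case (1), let both tokens follow the data trail. This gives
a path from (S1) to (E). In case (2), let the tokens follow the two trails
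from time $w$ to time $r-1$. The second token begins on the thread or register
of $w$, finishes on the thread or register of $r$, and raises the flag at
$w'$. This gives a path from (S2) to (E).

($\Leftarrow$) Extend the underlying path of $\M$ to a run as follows. Append
the read $r$ that defines the end node. Unless the start node has the form
$(\qinit,a,a,1)$, prepend the write $w$ that defines it, and before that any
path from $\qinit$ to the source state of this write. If the start node has
type (S1), the first token witnesses (1). If it has type (S2), the flag was
raised at some write $w'$ between $w$ and $r$. The conditions on $p$ in (S2)
and (E) let us extend the second trail by one move at each end, to $\thr(w)$
and to $\thr(r)$. So (2) holds.
\end{proof}

Each relation $\to_o$ has $\bigO(n)$ pairs, so each transition contributes
$\bigO(n^2)$ edges. Hence $H_x$ has $\bigO(n^3)$ nodes and edges, and can be
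built and searched in time $\bigO(n^3)$. Doing this for every $x$ decides
\Cons{\WRA} in time $\bigO(n^4)$, which proves the second item of
Theorem~\ref{thm:main}. The next two remarks are not needed for the theorem.

\begin{remark}[Cubic time]\label{rem:cubic}
Search each $H_x$ backwards from its end nodes. Suppose the searches for two
variables $x\neq y$ meet the same tuple $(q,a,p,f)$. After any run to $q$, the
content of $a$ can then be returned by a read on $x$ in one continuation, and
by a read on $y$ in another. One of these reads is invalid, so we may stop and
reject. Thus each tuple is expanded at most once over all the searches, at
constant cost for each transition entering $q$. The total time is
$\bigO(n^3)$.
\end{remark}

\begin{remark}[Readable initial values]\label{rem:init}
One may instead let a ghost read on $x$ read from an initial write on $x$ that
happens before all events of the run. Such a read is exposed iff some ordinary
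write on $x$ happens before it. To detect this, replace the case $q=\qinit$ of
(S1) by the start nodes $(\qinit,a,\theta,0)$, for all $a$ and $\theta$; the
second token waits on $\theta$ until that write. When no read is exposed, the
initial writes have no incoming edges, so they do not affect
Section~\ref{sec:bounds}. Hence Theorem~\ref{thm:main} also holds under this
convention.
\end{remark}

\section{Upper and lower bounds for \Cons{\RA} and \Cons{\SRA}}
\label{sec:bounds}

\subsection{The \PSPACE{} lower bound}\label{sec:lower}

Kozen~\cite{Kozen77} proved that the following problem is \PSPACE-complete:
given a list of complete deterministic finite automata over a common alphabet
$\Sigma$, decide whether some word is accepted by all of them. Its complement
is therefore \PSPACE-complete as well.

\begin{theorem}\label{thm:lower}
\Cons{\RA} and \Cons{\SRA} are \PSPACE-hard, even for machines with one
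variable in whose runs each thread writes at most once and reads at most once.
\end{theorem}

\begin{proof}
Let the automata be $A_1,\dots,A_k$, with indices taken modulo $k$. By
duplicating an automaton if necessary, assume $k\ge2$. Let $S$ be the disjoint
union of their state sets, $\delta\colon S\times\Sigma\to S$ the union of
their transition functions, and $s_i$ the initial state of $A_i$.

The machine $\M$ has one variable $x$, a thread $\theta_i$ and a register
$c_i$ for each $i$, and registers $a_s,b_s$ for each $s\in S$. It executes the
following program.
\begin{enumerate}
\item For each $i$, perform the write $w_i=(\Wr,\theta_i,x,c_i)$. Then, for
each $i$ and each state $s$ of $A_i$, copy $a_s:=c_{i+1}$ if $s$ is accepting,
and $a_s:=c_i$ otherwise.
\item Repeat any number of times: choose $\sigma\in\Sigma$, copy
$b_s:=a_{\delta(s,\sigma)}$ for all $s$, and then copy $a_s:=b_s$ for all $s$.
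\item For each $i$, perform the read $r_i=(\Rd,\theta_i,x,a_{s_i})$.
\end{enumerate}
The control graph is one path, with a cycle for each letter attached at the
end of phase~1. It can be built in polynomial time.

Let $z$ be the word of the letters chosen so far, the most recent one first.
After phase~1, and after each round of phase~2, the following holds for every
state $s$ of $A_i$:
\begin{quote}
the content of $a_s$ has origin $w_{i+1}$ if $A_i$ accepts $z$ from $s$, and
origin $w_i$ otherwise.
\end{quote}
Phase~1 establishes this for the empty word. Each round preserves it, since
$\sigma z$ is accepted from $s$ iff $z$ is accepted from $\delta(s,\sigma)$.

In particular, no read is invalid. Every $\po$ or $\rf$ edge goes from a write
to a read, and no edge leaves a read. So a cycle can use only $\pco{x}$ edges,
and the only writes that happen before $r_i$ are $w_i$ and the write that
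$r_i$ reads from. Thus $r_i$ contributes the single edge $w_i\pco{x}w_{i+1}$
if $A_i$ accepts $z$, and no $\pco{x}$ edge otherwise. There is a cycle iff
all $k$ of these edges are present. Hence some run violates \RA{} iff some
word is accepted by all the automata. With one variable, \RA{} and \SRA{}
coincide.
\end{proof}

\subsection{Membership in \PSPACE}\label{sec:upper}

For a run and a set $X\subseteq\Vars$, let $C_X$ be the graph on the writes of
the run that has an edge $u\to v$ when $u\hb v$, or $u\pco{x}v$ for some
$x\in X$.

\begin{lemma}\label{lem:short}
The relation ${\po}\cup{\rf}\cup\bigcup_{x\in X}{\pco{x}}$ has a cycle iff
$C_X$ has a cycle with at most $2|\Theta|$ vertices.
\end{lemma}

\begin{proof}
A cycle of $C_X$ expands into a cycle of the relation. Conversely, a cycle of
the relation contains a coherence edge, since $\hb$ is acyclic. Replacing each
stretch between coherence edges by one $\hb$ edge gives a cycle of $C_X$. Take
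a shortest cycle of $C_X$. If it contained three writes of one thread, the
earliest would have edges to both of the others, and one of these edges would
shorten the cycle.
\end{proof}

\begin{theorem}\label{thm:upper}
\Cons{\RA} and \Cons{\SRA} are in \PSPACE.
\end{theorem}

\begin{proof}
First check \WRA, as in Section~\ref{sec:wra}. If it fails, so do \RA{} and
\SRA. Otherwise no run has an invalid read, and it remains to look for a run
with a cycle as in Lemma~\ref{lem:short}. Here $X=\Vars$ for \SRA, and $X$
ranges over the singletons for \RA.

We guess the run one step at a time, and mark at most $2|\Theta|$ of its
writes. We store the current state and a graph on the marked writes. For each
marked write $u$ we also store its variable and two sets: the set $K_u$ of
places reached at the current time by trails from $\thr(u)$, and the set $D_u$
of registers reached by data trails from $\reg(u)$. A step with operation $o$
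is processed as follows.
\begin{enumerate}
\item Replace each $K_u$ by its image under $\to_o$, and each $D_u$ by the set
of registers in its image.
\item If $o=(\Rd,\theta,x,a)$ and $x\in X$, add an edge $u\to v$ for all
distinct marked writes $u,v$ on $x$ with $\theta\in K_u$ and $a\in D_v$.
\item If $o=(\Wr,\theta,x,a)$, we may mark this write $v$. In that case add an
edge $u\to v$ for each earlier marked write $u$ with $\theta\in K_u$, and set
$K_v=\{\theta,a\}$ and $D_v=\{a\}$.
\end{enumerate}
We report a violation if the stored graph has a cycle.

A read does not change $D_v$, and a write does not change whether
$\theta\in K_u$. So, by Lemma~\ref{lem:trails}, the test in item~2 says that
$u\hb r$ and $v\rf r$ for the current read $r$, and the test in item~3 says
that $u\hb v$. The stored graph is therefore the subgraph of $C_X$ induced by
the marked writes. By Lemma~\ref{lem:short}, some sequence of guesses reports
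a violation iff $\M$ has one.

The procedure stores $\bigO(n^2)$ bits. Nondeterministic polynomial space
equals \PSPACE{} by Savitch's theorem~\cite{Savitch70}, and \PSPACE{} is
closed under complement.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} complete the proof of
Theorem~\ref{thm:main}.

\subsection{Extension of the hardness result to stronger models}

The lower bound is also extended in~\cite{AAAEG} to models stronger than \RA.
For such an extension, the consistent machines produced by the reduction must
satisfy the stronger model too, and for our machines this is easy to check.
A run satisfies \SeqC{} if its events have a linear order, extending $\po$, in
which every read reads from the last preceding write on its variable.

\begin{corollary}
Suppose that every \SeqC{} run satisfies \CM, and every \CM{} run satisfies
\RA. Then \Cons{\CM} is \PSPACE-hard.
\end{corollary}

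\begin{proof}
Use the machine of Theorem~\ref{thm:lower}. If the automata accept a common
word, it violates \RA, and hence \CM. Otherwise we show that all its runs
satisfy \SeqC. This is clear for runs without reads. In any other run, some
$A_j$ rejects the chosen word $z$. Order the writes as
$w_{j+1},w_{j+2},\dots,w_{j+k}=w_j$, and put directly after each write the
reads that read from it. This order extends $\po$, because $r_j$ can only read
from $w_j$, and every other $r_i$ from $w_i$ or the next write.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

Once threads and registers are treated as places of the same kind, reads-from
and happens-before are both described by trails. A violation of \WRA{} is
witnessed by two trails, which gives polynomial time. A violation of \RA{} or
\SRA{} is witnessed by the trails leaving at most $2|\Theta|$ writes, which
gives polynomial space.

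Both arguments use the fact that the relevant coherence edges are determined
by $\po$ and $\rf$. For \SeqC{} an order on the writes has to be chosen, and
our method gives no upper bound. We leave open this question
from~\cite{AAAEG}, as well as the case of machines that can compare values.

\end{document}
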